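# An Ostrowski–Reich theorem for asynchronous iteration with random delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study asynchronous relaxation for a symmetric system $(I-B)x=f$, where $B$ has zero diagonal. In Strikwerda's distributed memory model, with equally likely components and relaxation parameter $0<\omega<2$, we prove that the error converges in mean square for every geometric delay distribution if and only if $I-B$ is positive definite and $\omega(1+\rho(B^{(2)}))\le 2$. Here $B^{(2)}$ is the matrix of squared entries of $B$. The spectral radius of $B$ itself may be arbitrarily large. Up to an absolute constant, the same bound on $\omega$ suffices for all convex delay distributions with finite mean.

We also treat delays produced by the processors themselves, when the computing times are exponential with a common mean. For a positive definite matrix $A$ and a positive definite block diagonal splitting matrix $M$, the synchronous iteration converges exactly when $2M+A-AM^{-1}A$ is positive definite. We show that the asynchronous iteration converges in mean square as soon as the diagonal blocks of this matrix are positive definite, and fails to do so if they are all negative semidefinite.

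*AMS classification:* 65F10

*Keywords:* Asynchronous iteration; Random delays; Positive definite systems

## 1. Introduction

Chazan and Miranker [5] showed that all asynchronous executions of the iteration $x\leftarrow Bx+f$ converge precisely when $\rho(|B|)<1$. The theory that grew from this result is surveyed in [6]. Their condition excludes many symmetric positive definite systems. For sequential relaxation there is no such restriction. By the theorem of Ostrowski [10] and Reich [12], relaxation with parameter $0<\omega<2$ converges for a symmetric matrix $A=I-B$ with unit diagonal if and only if $A$ is positive definite. In this paper we ask what remains of that theorem when the data are out of date.

Strikwerda [13] introduced a model in which the components and the delays are random. His criterion for shared memory reduces, for symmetric $B$ and $\omega=1$, to the synchronous condition $\rho(B)<1$. For distributed memory he was led to the matrix $B^{(2)}=(b_{\ell m}^2)$, and he concluded that an asynchronous iteration may converge when the synchronous one does not. His derivation treats dependent quantities as independent, and we show in Section 7 that the resulting theorem does not hold in general. He left open the problems of finding necessary and sufficient conditions and of assessing the efficiency of the iteration.

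For positive definite systems of order $N$, Avron, Druinsky and Gupta [1] proved convergence for delays that are bounded by $\tau$ and independent of the choice of components. With consistent reads and no damping they require $2\tau\|A\|_\infty<N$, and longer delays require a smaller step. Carson and Ma [4] give bounds of this kind that also cover distributed memory. Unbounded random delays are treated in [7,11], and delays that depend on the components in [14], again with steps that shrink as the delays grow. Wolfson-Pou and Chow [15] observed that the asynchronous Jacobi method can converge when the synchronous method diverges, and they studied this in a model without communication delays.

We show that, for symmetric systems with memoryless delays, $B^{(2)}$ does decide convergence. In the distributed memory model with equally likely components and $0<\omega<2$, mean square convergence for geometric delays of every mean is equivalent to

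$$A \text{ positive definite}\qquad\text{and}\qquad \omega\le \frac{2}{1+\rho(B^{(2)})}.$$

Thus, for a positive definite matrix, diagonal dominance is needed only for the squares of the entries. The undamped iteration can converge with arbitrarily long delays while the synchronous iteration multiplies the error by $\sqrt{N-1}$ in each sweep. When $\omega=1$ and the condition fails, we determine the tolerable mean delay to within a factor of about two, for every positive definite matrix. These results assume more about the delays than [1,4] do, and we show that some such assumption is needed.

We then remove the assumption that the delays are independent of the updates. For processors with exponential computing times we find an exact energy identity. For equal speeds, it shows that convergence of a synchronous block iteration for a positive definite system implies convergence of the asynchronous one. It also gives a rate of convergence that can exceed the best synchronous rate for the same splitting by an arbitrarily large factor.

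Mitliagkas et al. [9] noticed that geometric delays make the *expected* iterate obey a two-step recurrence of momentum type. This is the mechanism behind our results, but the thresholds come from the second moments.

Section 2 describes the model. Section 3 treats geometric delays, and Section 4 treats other distributions. Section 5 concerns delays produced by the processors. We finish with examples, a comparison of the criteria, and conclusions.

## 2. The probabilistic model

We consider the system $Ax=f$ with $A=I-B$, where $B$ is a real symmetric $N$ by $N$ matrix with zero diagonal and $N\ge2$. Any symmetric matrix with positive diagonal can be scaled to this form. We take $f=0$, so that the iterate is the error, and we set $x^\nu=x^0$ for $\nu<0$.

At step $\nu$ a component $\ell$ is chosen with probability $1/N$ and is replaced by

$$x_\ell^{\nu+1}=(1-\omega)x_\ell^\nu+\omega\sum_{m=1}^N b_{\ell m}\,x_m^{\nu-q_m}. \tag{2.1}$$

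The other components do not change. Each delay $q_m$ takes the value $q\ge0$ with probability $s_q$. In the *distributed memory model* the delays $q_1,\dots,q_N$ are independent, and in the *shared memory model* they are all equal. In both models the delays are independent of $\ell$, and the choices at different steps are independent.

**Definition 2.1.** The iteration *converges in mean square* if $E|x^\nu|^2\to0$ for every $x^0$.

Each of our sufficient conditions gives $\sum_\nu E|x^\nu|^2<\infty$. The sum $\sum_\nu|x^\nu|^2$ is then finite with probability one, so the error also tends to zero almost surely.

For any matrix $F$ we write $F^{(2)}$ for the matrix of squared entries, and $\operatorname{diag}F$ for the vector of diagonal entries. In Sections 3 and 4 we assume $0<\omega<2$ and put

$$h=\omega/N<1,\qquad \sigma=\rho(B^{(2)})=\|B^{(2)}\|_2,\qquad \Delta^\nu=x^{\nu+1}-x^\nu .$$

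## 3. Convergence of the variance for geometric delays

In this section we use the distributed memory model with the geometric distribution of mean $\tau>0$,

$$s_q=\frac1{1+\tau}\Big(\frac{\tau}{1+\tau}\Big)^q,$$

and we write $a=1/\tau$. Given the past, the value read for component $m$ has mean and variance

$$y_m^\nu=\sum_q s_qx_m^{\nu-q},\qquad V_m^\nu=\sum_q s_q\,(x_m^{\nu-q}-y_m^\nu)^2 .$$

The distribution of this value at step $\nu+1$ is a mixture of its distribution at step $\nu$, with weight $1/(1+a)$, and the point $x_m^{\nu+1}$. With $u^\nu=x^\nu-y^\nu$ this gives

$$(1+a)u^{\nu+1}=u^\nu+\Delta^\nu,\qquad y^{\nu+1}=y^\nu+au^{\nu+1},\qquad V_m^{\nu+1}=\frac{V_m^\nu}{1+a}+a\,(u_m^{\nu+1})^2 . \tag{3.1}$$

Since $By-x=-(Ay+u)$, the conditional moments of the increment are

$$E[\Delta\mid\text{past}]=-h(Ay+u),\qquad E[\Delta_\ell^2\mid\text{past}]=h\omega\big[(Ay+u)_\ell^2+(B^{(2)}V)_\ell\big]. \tag{3.2}$$

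Only one component changes, so $\Delta_\ell\Delta_m=0$ for $\ell\ne m$.

Let $\Sigma=(Y,Z,U,v)$, where $Y=E\,yy^T$, $Z=E\,yu^T$, $U=E\,uu^T$ and $v=EV$. Define

$$R=AYA+AZ+Z^TA+U,\qquad d=h\omega\big(\operatorname{diag}R+B^{(2)}v\big), \tag{3.3}$$

and let $D$ be the diagonal matrix with diagonal $d$. By (3.1) and (3.2), the moments at the next step, marked by primes, satisfy

$$\begin{aligned}
Y'-a(Z'+Z'^T)+a^2U'&=Y,\\
(1+a)(Z'-aU')&=(1-h)Z-hYA,\\
(1+a)^2U'&=(1-2h)U-h(AZ+Z^TA)+D,\\
v'&=(1+a)^{-1}v+a\operatorname{diag}U'.
\end{aligned}$$

These relations define a linear map $\Sigma'=\mathcal T\Sigma$ on a finite-dimensional space.

One step of the process can be carried out from any $y$, $u$ and $V\ge0$, by using independent reads with means $y_m$ and variances $V_m$. Hence $\mathcal T$ preserves the cone on which $v\ge0$ and $\left(\begin{smallmatrix}Y&Z\\Z^T&U\end{smallmatrix}\right)$ is positive semidefinite.

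A fixed point of $\mathcal T$ satisfies

$$Z+Z^T=aU, \tag{3.4}$$

$$(a+h)Z=a(1+a)U-hYA, \tag{3.5}$$

$$(2a+a^2+2h)U+h(AZ+Z^TA)=D,\qquad v=(1+a)\operatorname{diag}U. \tag{3.6}$$

We set

$$\vartheta=\frac{2h(1+a)}{2a+a^2+2h}=\frac{2h\tau(\tau+1)}{2h\tau^2+2\tau+1},$$

and note that $\vartheta<1$ because $h<1$.

**Lemma 3.1.** *If $A$ is positive definite and $\omega(1+\vartheta\sigma)<2$, then $\mathcal T$ has no nonzero fixed point.*

**Proof.** We write the matrices in (3.4)–(3.6) in an orthonormal basis of eigenvectors of $A$, with eigenvalues $\lambda_i>0$. The indices $i,j$ refer to this basis, in which $D$ need not be diagonal.

Add and subtract the $(i,j)$ and $(j,i)$ entries of (3.5), and use (3.4). This gives

$$h(\lambda_i+\lambda_j)Y_{ij}=a(2+a-h)U_{ij},\qquad (a+h)(Z_{ij}-Z_{ji})=h(\lambda_i-\lambda_j)Y_{ij}. \tag{3.7}$$

For fixed $i,j$ put

$$\xi=\frac{\lambda_i+\lambda_j}2-1>-1,\qquad \zeta=\frac{a(2+a-h)(\lambda_i-\lambda_j)^2}{2(a+h)(\lambda_i+\lambda_j)}\ge0 .$$

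Then

$$(AZ+Z^TA)_{ij}=\lambda_iZ_{ij}+\lambda_jZ_{ji}=[a(1+\xi)+\zeta]\,U_{ij},$$

and (3.6) becomes

$$D_{ij}=\kappa\,U_{ij},\qquad \kappa=(a+h)(2+a)+h(a\xi+\zeta)\ge 2a+a^2+2h. \tag{3.8}$$

The Frobenius norm of $U$ is therefore at most $|d|/(2a+a^2+2h)$, and so

$$2h\,|v|\le\vartheta\,|d| . \tag{3.9}$$

We next estimate $R$. We have

$$\frac{2\lambda_i\lambda_j}{\lambda_i+\lambda_j}=1+\xi-\frac{(\lambda_i-\lambda_j)^2}{2(\lambda_i+\lambda_j)},$$

so (3.7) gives

$$2h(AYA)_{ij}=\big[a(2+a-h)(1+\xi)-(a+h)\zeta\big]U_{ij}.$$

Adding the other terms of $2hR$ and subtracting (3.8), we find

$$2hR_{ij}-D_{ij}=a\big[(2+a)\xi-\zeta\big]U_{ij}.$$

Also

$$\xi\kappa-(a+h)\big[(2+a)\xi-\zeta\big]=ha\xi^2+\zeta\,\big(a+h(1+\xi)\big)\ge0 .$$

Together with (3.8), these two relations give

$$(2hR_{ij}-D_{ij})D_{ij}\le\frac a{a+h}\Big(\frac{\lambda_i+\lambda_j}2-1\Big)D_{ij}^2 .$$

The sum of the right-hand side over $i,j$ is $-\frac a{a+h}\operatorname{tr}(BD^2)$. This is zero, because in the original basis $D$ is diagonal and $B$ has zero diagonal. It is at this point that the size of the eigenvalues drops out. We obtain

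$$2h\,d^T\operatorname{diag}R=2h\operatorname{tr}(RD)\le|d|^2 . \tag{3.10}$$

Now take the inner product of the second relation in (3.3) with $d$. By (3.9) and (3.10),

$$|d|^2\le\tfrac12\,\omega(1+\vartheta\sigma)\,|d|^2 .$$

Thus $d=0$. Then $U=0$ by (3.8), $Y=0$ by (3.7), $Z=0$ by (3.5), and $v=0$ by (3.6). □

**Theorem 3.2.** *If $A$ is positive definite and $\omega(1+\vartheta\sigma)<2$, then for geometric delays of mean $\tau$ in the distributed memory model, $E|x^\nu|^2$ tends to zero geometrically.*

**Proof.** For $0\le t\le1$, let $\mathcal T_t$ be the map obtained by replacing $B$ with $tB$. Lemma 3.1 applies to each of these maps.

For $t=0$, each step multiplies $E|x|^2$ by $1-h(2-\omega)<1$. By (3.1) the other moments then also tend to zero, from any starting point in the cone. The cone spans the space, so $\rho(\mathcal T_0)<1$.

If $\rho(\mathcal T_1)\ge1$, then by continuity $\rho(\mathcal T_t)=1$ for some $t$. A linear map that preserves a closed, pointed, convex cone with nonempty interior has its spectral radius as an eigenvalue [3, Chapter 1]. So $\mathcal T_t$ would have a nonzero fixed point, contrary to the lemma. □

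We can now prove the main result.

**Theorem 3.3.** *Let $B$ be symmetric with zero diagonal and let $0<\omega<2$. The distributed memory iteration (2.1) converges in mean square for every geometric delay distribution if and only if*

(1) *$I-B$ is positive definite, and*

(2) *$\omega\,(1+\rho(B^{(2)}))\le2$.*

**Proof.** Since $\vartheta<1$ and $\omega<2$, condition (2) implies $\omega(1+\vartheta\sigma)<2$. The sufficiency therefore follows from Theorem 3.2.

Suppose that (1) fails. Let $x^0$ be an eigenvector of $B$ with eigenvalue $\beta\ge1$. Then $Ex^\nu=c_\nu x^0$, where $c_\nu=1$ for $\nu\le0$ and

$$c_{\nu+1}=(1-h)c_\nu+h\beta\sum_q s_qc_{\nu-q}. \tag{3.11}$$

By induction $c_\nu\ge1$, so the iteration does not converge.

Now suppose that (1) holds and that the iteration converges for a given $\tau$. We may assume $\sigma>0$. Choose an irreducible diagonal block of $B^{(2)}$ with spectral radius $\sigma$, and let $\varphi$ be its positive eigenvector. Take $x^0\ne0$ supported on this block. All iterates have their support there.

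The moments $\mathcal T^\nu\Sigma^0$ tend to zero. Since $\mathcal T$ is a finite matrix, they do so geometrically. Let $Y,Z,U,v$ now denote their sums over $\nu\ge0$. Because $u^0=0$ and $V^0=0$, these sums satisfy (3.3), (3.5) and (3.6). Also $U\neq0$, since $Ax^0\ne0$.

Put $w=\operatorname{diag}U$, $g=\operatorname{diag}(AYA)\ge0$ and $z=\operatorname{diag}(AZ)$. The diagonal of (3.6), divided by $h$, gives

$$\Big(2-\omega+\frac{a(2+a)}h\Big)w=\omega(1+a)B^{(2)}w+\omega g+2(\omega-1)z .$$

By (3.5),

$$(a+h)z=a(1+a)\operatorname{diag}(AU)-hg.$$

After we substitute for $z$, the coefficient of $g$ is $\omega-2(\omega-1)h/(a+h)$. It lies between $\omega$ and $2-\omega$ and is therefore positive.

The entries of $\operatorname{diag}(AU)$ are bounded in absolute value by $\|A\|_2\operatorname{tr}U$, and $\varphi^Tw\ge(\min\varphi_\ell)\operatorname{tr}U>0$. Taking the inner product with $\varphi$ and dividing by $\varphi^Tw$, we obtain

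$$2-\omega+\frac{a(2+a)}h\ \ge\ \omega(1+a)\sigma-C\,|\omega-1|\,a(1+a), \tag{3.12}$$

where $C$ does not depend on $\tau$. If the iteration converges for every $\tau$, we may let $a\to0$, and (2) follows. □

For the undamped iteration, the same estimates show how much delay can be tolerated when (2) fails.

**Theorem 3.4.** *Let $A$ be positive definite, $\omega=1$ and $\sigma>1$. The distributed memory iteration with geometric delays of mean $\tau$ converges in mean square if*

$$\tau+1\le\frac{N-1}{\sigma-1},$$

*and does not converge in mean square if*

$$\tau\ge\frac{2N}{\sigma-1}.$$

**Proof.** With $h=1/N$ we have

$$\frac1\vartheta-1=\frac{2\tau+1-2h\tau}{2h\tau(\tau+1)}>\frac{N-1}{\tau+1}.$$

So the first condition gives $\vartheta\sigma<1$, and Theorem 3.2 applies. If the iteration converges, then (3.12) gives $(1+a)\sigma\le1+Na(2+a)$, and hence $\sigma-1<2Na$. □

## 4. Other delay distributions

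We now allow any delay distribution with finite mean, in either memory model. Let $s(z)=\sum_qs_qz^q$, and define

$$\delta=\max\Big\{0,\ -\min_{|z|=1}\operatorname{Re}s(z)\Big\},\qquad \eta=1-\delta\,(\lambda_{\max}(A)-1).$$

We call the distribution *convex* if $s_q-2s_{q+1}+s_{q+2}\ge0$ for all $q\ge0$. Examples are mixtures of geometric distributions and the distributions proportional to $(q+1)^{-\gamma}$ with $\gamma>2$. A convex sequence that tends to zero satisfies $\frac12s_0+\sum_{q\ge1}s_q\cos q\theta\ge0$ [16, Chapter V]. So for a convex distribution $\delta=0$ and $\eta=1$, whatever the matrix.

We need a lemma that brings in $\sigma$.

**Lemma 4.1.** *Let $c\ge1$, and suppose that all eigenvalues of $B$ are at most $1$. If the real functions $\phi_t$ satisfy $\sum_t\phi_t(\beta)^2\le(c-\beta)^2$ at each eigenvalue $\beta$ of $B$, then*

$$\Big\|\sum_t\phi_t(B)^{(2)}\Big\|_2\le c^2+\sigma .$$

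**Proof.** The matrix is symmetric with non-negative entries, so it is enough to bound its quadratic form from above. Given a vector $d$, let $D$ be the diagonal matrix with diagonal $d$, and let $D_{ij}$ be its entries in an orthonormal eigenbasis of $B$. For symmetric $F$ we have $d^TF^{(2)}d=\operatorname{tr}(FDFD)$. By the Cauchy–Schwarz inequality,

$$\sum_t d^T\phi_t(B)^{(2)}d=\sum_{i,j}D_{ij}^2\sum_t\phi_t(\beta_i)\phi_t(\beta_j)\le\sum_{i,j}D_{ij}^2(c-\beta_i)(c-\beta_j).$$

The last sum equals $d^T(cI-B)^{(2)}d$, and $(cI-B)^{(2)}=c^2I+B^{(2)}$. □

The next proof uses a small gain argument for variances, a standard device in stochastic control (see, e.g., [2]). The point is to bound the gain without reference to the length of the delays.

**Theorem 4.2.** *Let $A$ be positive definite and let the mean delay be finite. If $\eta>0$ and*

$$\omega\le\frac{\eta}{4+2\sigma},$$

*then $\sum_\nu E|x^\nu|^2<\infty$, in both the shared and the distributed memory model.*

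**Proof.** We begin with scalar estimates. Let $\beta$ be an eigenvalue of $B$, let $|z|\le1$, and put

$$m(z)=1-\beta s(z),\qquad \mu=\max(2,\,1+\beta^2).$$

If $\beta\le0$ then $\operatorname{Re}m\ge\eta$, and if $0<\beta<1$ then $\operatorname{Re}m\ge1-\beta>0$. Considering the cases $|\beta|\le1$ and $\beta<-1$ separately, we obtain

$$|m|^2+\beta^2(1-|s|^2)=2\operatorname{Re}m+\beta^2-1\le\frac\mu\eta\operatorname{Re}m,\qquad 1-|s|^2\le\frac2\eta\operatorname{Re}m. \tag{4.1}$$

Since $\beta^2\le\operatorname{tr}B^2\le N\sigma$, we have $h\mu\le\omega(2+\sigma)\le\eta/2$. Hence $h|m|^2\le\frac12\operatorname{Re}m$, and

$$1-|1-hm|^2\ge\tfrac32h\operatorname{Re}m>0 .$$

Therefore

$$G(z)=\frac1{1-z(1-hm(z))}=\sum_{t\ge0}G_t(\beta)z^t$$

is analytic in the unit disk and continuous on its closure. We set $G_t=0$ for $t<0$.

Write $\oint$ for the average over the unit circle. From $G-1=z(1-hm)G$ and $G_0=1$ we get $\oint(1-|1-hm|^2)|G|^2=1$, and so

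$$h\oint|G|^2\operatorname{Re}m\le\tfrac23 .$$

Define

$$\bar G_t=\sum_qs_qG_{t-q},\qquad R_t=\beta\bar G_t-G_t,\qquad C_{t,q}=\sqrt{s_q}\,(G_{t-q}-\bar G_t).$$

Parseval's relation gives $\sum R_t^2=\oint|m|^2|G|^2$ and $\sum C_{t,q}^2=\oint(1-|s|^2)|G|^2$. Since $\mu\le(1+\sqrt2-\beta)^2$ for $\beta\le1$, it follows from (4.1) that

$$h\sum_tR_t^2+h\beta^2\sum_{t,q}C_{t,q}^2\le\frac2{3\eta}(1+\sqrt2-\beta)^2,\qquad h\sum_{t,q}C_{t,q}^2\le\frac4{3\eta}. \tag{4.2}$$

We return to the iteration. The solution of (3.11) has the generating function

$$G(z)\Big[1+h\beta z\,\frac{1-s(z)}{1-z}\Big]=\frac{1-h(1-\beta)zG(z)}{1-z}. \tag{4.3}$$

The left-hand side is bounded in the disk because the mean delay is finite. Thus $\sum_\nu|Ex^\nu|^2$ is finite. Using the finite mean again, so is $\sum_\nu\sum_qs_q|Ex^{\nu-q}|^2$.

Let $\varepsilon^\nu=\Delta^\nu-E[\Delta^\nu\mid\text{past}]$ and $d_\ell^\nu=E(\Delta_\ell^\nu)^2$. The vectors $\varepsilon^\nu$ have mean zero and are uncorrelated. The covariance matrix of $\varepsilon^\nu$ is bounded above by $E\Delta^\nu(\Delta^\nu)^T$, which is diagonal with diagonal $d^\nu$. Moreover,

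$$x^\nu=Ex^\nu+\sum_{j\ge0}G_{\nu-1-j}(B)\,\varepsilon^j . \tag{4.4}$$

We insert (4.4) into

$$d_\ell^\nu=h\omega\,E\Big(\sum_kb_{\ell k}x_k^{\nu-q_k}-x_\ell^\nu\Big)^2$$

and use the independence of the delays from the past. For the partial sums $d^{[n]}=\sum_{\nu\le n}d^\nu$ this gives, componentwise,

$$d^{[n]}\le d^*+Kd^{[n]}.$$

Here $d^*$ is the finite contribution of the expected iterates, and

$$K_{\ell r}=h\omega\sum_tE\Big(\sum_kb_{\ell k}\,G_{t-q_k}(B)_{kr}-G_t(B)_{\ell r}\Big)^2 .$$

Splitting each expectation into a squared mean and a variance, we have

$$\begin{aligned}
K&=h\omega\Big[\sum_tR_t(B)^{(2)}+\sum_{t,q}\big(BC_{t,q}(B)\big)^{(2)}\Big]&&\text{for shared memory},\\
K&=h\omega\Big[\sum_tR_t(B)^{(2)}+B^{(2)}\sum_{t,q}C_{t,q}(B)^{(2)}\Big]&&\text{for distributed memory}.
\end{aligned}$$

The row sums of the symmetric matrix $h\sum C_{t,q}(B)^{(2)}$ are the diagonal entries of $h\sum C_{t,q}(B)^2$. So its norm is at most $4/(3\eta)$ by (4.2). The remaining sums are bounded by (4.2) and Lemma 4.1. In both models

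$$\|K\|_2\le\frac{2\omega}{3\eta}\big[(1+\sqrt2)^2+3\sigma\big]<\frac{2\omega(2+\sigma)}\eta\le1 .$$

Hence the vectors $d^{[n]}$ are bounded. Since $\sum_t\|G_t(B)\|_2^2$ is finite, the result follows from (4.4). □

Geometric distributions are convex. Theorems 3.3 and 4.2 therefore determine the admissible relaxation for the whole convex class to within a factor of eight.

**Corollary 4.3.** *Let $A$ be positive definite. The distributed memory iteration converges in mean square for all convex delay distributions with finite mean if $\omega\le1/(4+2\sigma)$, and only if $\omega\le2/(1+\sigma)$.*

The hypothesis $\eta>0$ cannot simply be omitted. Consider a constant delay $\tau\ge1$, for which $\delta=1$, and suppose that $B$ has an eigenvalue $\beta<-1$. Put $z=e^{-\zeta/\tau}$. As $\tau\to\infty$, the function $1/G(z)$ tends locally uniformly in $\zeta$ to $h(1-\beta e^{-\zeta})$, which vanishes at $\zeta=\log|\beta|+i\pi$. By Hurwitz's theorem, $G$ has a pole inside the unit disk for large $\tau$, and so does (4.3). Thus for each fixed $\omega$, a long enough constant delay makes even the expected error unbounded.

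## 5. Delays produced by the processors

In an actual computation, the delay of an update is the number of other updates completed while it was being computed. It is therefore not independent of the order of the updates. We now treat such a model, and we allow each processor to hold many unknowns.

Let $A$ be any symmetric positive definite matrix, partitioned into $n$ by $n$ blocks. Let $M$ be symmetric, positive definite and block diagonal, with blocks $M_\ell$. Any relaxation parameter is included in $M$. The synchronous iteration for the error is $x\leftarrow x-M^{-1}Ax$.

In the asynchronous iteration, processor $\ell$ reads $x$ from a common memory and computes the correction $v_\ell=-M_\ell^{-1}(Ax)_\ell$. When it has finished, it adds $v_\ell$ to the block $x_\ell$ and at once reads again. Reading and writing take no time. The computing times are independent and exponential, with a rate that may depend on the processor. All processors begin by reading $x^0$.

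We count one step for each write. The processors that write at successive steps are then independent, and processor $\ell$ writes with a probability $p_\ell$ proportional to its rate. Put $\pi_\ell=p_\ell/\min_mp_m\ge1$, let $\Pi$ be the block diagonal matrix with blocks $\pi_\ell I$, and define

$$W=2M+A-A\,\Pi^2M^{-1}A .$$

**Theorem 5.1.** *In the model of this section the following hold.*

(1) *If every diagonal block $W_{\ell\ell}$ is positive definite, then $\sum_\nu E|x^\nu|^2<\infty$.*

(2) *If the rates are equal and every $W_{\ell\ell}$ is negative semidefinite, then the iteration does not converge in mean square.*

**Proof.** After the change of variables $x\to M^{1/2}x$ we may assume $M=I$. The state of the process consists of $x$ and the vector $v$ of corrections being computed. Write $A_\ell=A_{\ell\ell}$, and set

$$g_\ell=(Ax)_\ell+A_\ell v_\ell,\qquad w_\ell=g_\ell+v_\ell .$$

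When processor $\ell$ writes, its own variables become

$$x_\ell'=x_\ell+v_\ell,\qquad v_\ell'=-g_\ell=v_\ell-w_\ell,\qquad g_\ell'=(I-A_\ell)g_\ell,\qquad w_\ell'=-A_\ell g_\ell. \tag{5.1}$$

For $m\ne\ell$, both $g_m$ and $w_m$ increase by $A_{m\ell}v_\ell$.

For a function $F$ of the state, let $\mathcal LF$ be the sum over $\ell$ of $\pi_\ell$ times the change in $F$ caused by a write of processor $\ell$. The conditional expectation of the change of $F$ in one step is $(\min_m p_m)\,\mathcal LF$.

We use the four quadratic forms

$$F_0=x^TAx,\qquad F_1=\sum_{\ell\ne m}\pi_\ell\pi_m\,v_\ell^TA_{\ell m}v_m,$$

$$F_2=\sum_\ell\pi_\ell^2|w_\ell|^2,\qquad F_3=\sum_\ell\big(|v_\ell|^2-\pi_\ell^2|A_\ell v_\ell|^2\big).$$

With $X=\sum_{\ell\ne m}\pi_\ell^2\pi_m\,w_\ell^TA_{\ell m}v_m$, the rules above give

$$\begin{aligned}
\mathcal LF_0&=\sum_\ell\pi_\ell\big(2g_\ell^Tv_\ell-v_\ell^TA_\ell v_\ell\big),\\
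\mathcal LF_1&=-2X,\\
\mathcal LF_2&=2X+\sum_\ell\pi_\ell\Big(\sum_{m\ne\ell}\pi_m^2|A_{m\ell}v_\ell|^2+\pi_\ell^2|A_\ell g_\ell|^2-\pi_\ell^2|w_\ell|^2\Big),\\
\mathcal LF_3&=\sum_\ell\pi_\ell\big(|g_\ell|^2-\pi_\ell^2|A_\ell g_\ell|^2-|v_\ell|^2+\pi_\ell^2|A_\ell v_\ell|^2\big).
\end{aligned}$$

Let $\Phi=F_0+F_1+F_2+F_3$. The terms in $X$ cancel, and $|g_\ell|^2+2g_\ell^Tv_\ell=|w_\ell|^2-|v_\ell|^2$. We obtain the identity

$$\mathcal L\Phi=-\sum_\ell\pi_\ell\Big(v_\ell^TW_{\ell\ell}\,v_\ell+(\pi_\ell^2-1)|w_\ell|^2\Big). \tag{5.2}$$

Write $\|x\|_A^2=x^TAx$. Then

$$\|x+\Pi v\|_A^2=F_0+F_1+\sum_\ell\big(2\pi_\ell\,g_\ell^Tv_\ell+(\pi_\ell^2-2\pi_\ell)\,v_\ell^TA_\ell v_\ell\big),$$

and therefore

$$\Phi=\|x+\Pi v\|_A^2+\sum_\ell|\pi_\ell w_\ell-v_\ell|^2+\sum_\ell\pi_\ell\,v_\ell^T(I+A_\ell)(2I-\pi_\ell A_\ell)v_\ell . \tag{5.3}$$

Suppose that each $W_{\ell\ell}$ is positive definite. Every eigenvalue $t$ of $A_\ell$ then satisfies $t^2\le\pi_\ell^2t^2<2+t$. Hence $t<2$ and $\pi_\ell t<2$, and so $\Phi\ge0$ by (5.3). Summing the expectation of (5.2) over the steps gives $\sum_\nu E|v^\nu|^2<\infty$.

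By (5.1) we have $E|v_\ell^{\nu+1}|^2\ge p_\ell E|g_\ell^\nu|^2$, so $\sum_\nu E|g^\nu|^2$ is finite as well. Since $(Ax)_\ell=g_\ell-A_\ell v_\ell$, this proves (1).

Under the hypotheses of (2), the identity (5.2) shows that $E\Phi$ is non-decreasing. Choose $x^0\ne0$ so that $r=Ax^0$ is supported in one block. Then $v^0=-r$, and substitution in (5.3) gives $\Phi=\|x^0\|_A^2+|r|^2>0$ at the start. If $E|x^\nu|^2$ tended to zero, so would $E|v^\nu|^2=nE|x^{\nu+1}-x^\nu|^2$, and hence so would $E\Phi$. This is a contradiction. □

For equal rates, $x+v$ is the iterate that would result if all pending corrections were written. Such auxiliary iterates are familiar from [8]. Here the cross terms that they produce are cancelled exactly, and need not be estimated.

When $\Pi=I$, the eigenvalues of $M^{-1}W$ are $(2-\lambda)(1+\lambda)$, where $\lambda$ runs over the eigenvalues of $M^{-1}A$. So the synchronous iteration converges exactly when the whole matrix $W$ is positive definite. The asynchronous iteration needs this only for the diagonal blocks.

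**Corollary 5.2.** *Let the rates be equal.*

(1) *If the synchronous iteration converges, then the asynchronous iteration converges in mean square and almost surely.*

(2) *Let $A=I-B$ have unit diagonal, let $M=I/\omega$, and let each processor hold one unknown. The iteration converges in mean square if*

$$\omega^2\sum_mb_{\ell m}^2<(2-\omega)(1+\omega)\qquad\text{for all }\ell .$$

*If the rows of $B$ have equal Euclidean length, this condition is also necessary.*

**Proof.** Part (1) follows from the preceding remark. In part (2), $\omega W_{\ell\ell}=2+\omega-\omega^2(1+\sum_mb_{\ell m}^2)$. □

### 5.1. The rate of convergence

**Theorem 5.3.** *Let the rates be equal, and suppose that $M_\ell-(AM^{-1}A)_{\ell\ell}$ is positive semidefinite for every $\ell$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $M^{-1}A$. Then*

$$E\|x^\nu\|_A^2\le\frac{5(1+\Lambda)^2}{\lambda}\Big(1-\frac\lambda{24n}\Big)^\nu\|x^0\|_A^2 .$$

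**Proof.** Again take $M=I$. The hypothesis gives $W_{\ell\ell}\ge I$, $A_\ell\le I$ and $\lambda\le1$. Put $S=|g|^2+|v|^2$. From (5.1) and (5.2) we have $\mathcal L\Phi\le-|v|^2$, $\ \mathcal L|v|^2=|g|^2-|v|^2$, and

$$\mathcal L(g^Tv)=\|v\|_A^2-g^Tv-\sum_\ell\big(v_\ell^TA_\ell v_\ell+g_\ell^T(I-A_\ell)g_\ell\big)\ge\|v\|_A^2-\tfrac32S .$$

So $\Psi=\Phi-\frac12|v|^2-\frac16g^Tv$ satisfies

$$\mathcal L\Psi\le-\tfrac14S-\tfrac16\|v\|_A^2 .$$

The eigenvalues of $(I+A_\ell)(2I-A_\ell)$ lie in $[2,\frac94]$. Hence (5.3) gives

$$\tfrac{11}{12}S\le\Psi\le\|x+v\|_A^2+2S . \tag{5.4}$$

We also have

$$\lambda\|x\|_A^2\le|Ax|^2\le2S. \tag{5.5}$$

It follows that

$$\Psi\le\frac6\lambda S+2\|v\|_A^2\le-\frac{24}\lambda\,\mathcal L\Psi .$$

Each step therefore multiplies $E\Psi$ by at most $1-\lambda/(24n)$.

At the start $v=-Ax^0$ and $S\le2\Lambda\|x^0\|_A^2$, so $\Psi\le2(1+\Lambda)^2\|x^0\|_A^2$ by (5.4). Finally, (5.4) and (5.5) give $\|x\|_A^2\le24\Psi/(11\lambda)$. □

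To compare efficiencies, scale a given splitting so that $M=I/\omega$. Let $c$ be the largest spectral norm of a block column of $A$. Then $c\le\lambda_{\max}(A)$, and $c\le\lambda_{\max}(A)^{1/2}$ if the diagonal blocks of $A$ are identity matrices. Theorem 5.3 applies with $\omega=1/c$.

Counting $n$ steps as a sweep, the asymptotic number of sweeps per digit of accuracy is

$$O\big(c/\lambda_{\min}(A)\big).$$

The synchronous iteration with its best $\omega$ has convergence factor $(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$. For ill-conditioned $A$ it needs on the order of $\lambda_{\max}/\lambda_{\min}$ sweeps per digit. Asynchrony thus replaces the norm of $A$ in the condition number by the norm of a block column.

This gain is in the number of updates. It comes in addition to the saving in idle time, since a synchronous sweep takes on average $1+\frac12+\dots+\frac1n$ times as long as an asynchronous one. The comparison is with the same method run synchronously, and not with Chebyshev or conjugate gradient acceleration.

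## 6. Examples

Consider the 13-point difference approximation of the biharmonic operator on a square grid, with zero values outside the grid. The matrix is positive definite. Its stencil has center $20$, and four entries each of $-8$, $2$ and $1$. After scaling, $\lambda_{\max}(A)$ tends to $3.2$ as the grid is refined. So on fine grids the Jacobi method diverges and the condition of Chazan and Miranker fails. However,

$$\sum_mb_{\ell m}^2\le\frac{4(64+4+1)}{400}=0.69 .$$

By Theorem 3.3, the distributed memory iteration converges on every grid, for geometric delays of any mean, whenever $\omega\le1.18$. By Corollary 5.2, the iteration of Section 5 with equal rates and one unknown per processor converges whenever $\omega\le1.42$. The synchronous iteration converges on every grid only if $\omega\le0.625$.

For a second example, let $N\ge3$ and let every off-diagonal entry of $A$ equal $(N-1)^{-1/2}$. Then $A$ is positive definite, and

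$$\rho(B)=\rho(|B|)=\sqrt{N-1},\qquad\rho(B^{(2)})=1 .$$

The undamped distributed memory iteration converges for geometric delays of any mean. In Section 5.1 we have $c=\sqrt2$, so the asymptotic number of sweeps per digit is bounded independently of $N$. The optimally damped synchronous iteration needs on the order of $\sqrt N$ sweeps per digit.

## 7. Comparison of the convergence criteria

For positive definite $A$ with unit diagonal, we have $1+\sum_mb_{\ell m}^2=(A^2)_{\ell\ell}\le\lambda_{\max}(A)$. Hence $1+\sigma\le\lambda_{\max}(A)$, and the range of $\omega$ in Theorem 3.3 contains the synchronous range $\omega<2/\lambda_{\max}(A)$.

For symmetric $B$ with zero diagonal and $\omega=1$, the conditions form a chain:

$$\rho(|B|)<1\ \Longrightarrow\ \rho(B)<1\ \Longrightarrow\ \big[\,A>0\text{ and }\rho(B^{(2)})\le1\,\big]\ \Longrightarrow\ A>0 .$$

From left to right, these are the exact conditions for chaotic relaxation, for the Jacobi method, for the distributed memory iteration with all geometric delays, and for the Gauss–Seidel method.

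Theorem 5.1 of [13] asserts, for general $B$, that the variance converges if $\rho(B^{(2)})<1$, the mean delay is finite, and the expected error converges sufficiently fast. The density recursion used there replaces joint distributions by products of marginal distributions. The assertion does not hold for the iteration (2.1), so it cannot be used to obtain the sufficiency in Theorem 3.3.

To see this, take $N=3$, $\omega=1$ and $s_0=1$. Let $B$ be the nonsymmetric circulant matrix with first row $(0,\,0.4,\,-0.9)$. Then $\rho(B^{(2)})=0.97$. The matrix $A$ has the eigenvalue $1.5$, and a complex pair with $\operatorname{Re}\lambda=0.75$ and $|\lambda|^2=1.83$. So $\rho(I-A/3)<1$, and the expected error tends to zero geometrically.

Let $H$ be the positive definite circulant matrix with the corresponding eigenvalues $|\lambda|^2/\operatorname{Re}\lambda$. Then $HA+A^TH=2A^TA$, and the diagonal entries of $H$ equal $6.38/3>2$. The expected change of $x^THx$ in one step is

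$$\tfrac13(H_{11}-2)\,|Ax|^2\ge0 .$$

Hence the variance does not tend to zero for any $x^0\neq0$.

## 8. Conclusions

For symmetric systems with memoryless delays, mean square convergence is governed by positive definiteness and by the squares of the off-diagonal entries. In the distributed memory model with equally likely components this gives a necessary and sufficient condition. The same bound on $\omega$ holds, up to a constant, for all convex delay distributions with finite mean. When the delays are produced by equally fast processors with exponential computing times, the synchronous convergence condition need only hold on the diagonal blocks, and the asynchronous iteration can need far fewer updates than the synchronous one.

Several questions remain. Our necessary conditions concern mean square convergence, and almost sure convergence may hold in a larger range. We have not found the exact analogue of Theorem 3.3 for shared memory or for unequal probabilities. Theorem 5.1 does not decide the case in which the diagonal blocks of $W$ have eigenvalues of both signs, and we do not know how far it extends to computing times that are not exponential.
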